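\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ws}{w^{*}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Sample-Optimal Learning of Halfspaces with Massart Noise\\ Under Structured Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that learns origin-centered halfspaces in $\R^d$ with $\eta$-Massart noise to accuracy $\eps$, under any isotropic log-concave distribution, from $O(d/((1-2\eta)^2\eps))$ examples. This matches the information-theoretic lower bound up to a constant factor. The best previous bound for an efficient algorithm was $\widetilde O(d/((1-2\eta)^3\eps))$, even for Gaussian marginals. When accuracy is measured by the angle to the target, our bound holds for all the bounded distributions of Diakonikolas, Kontonis, Tzamos and Zarifis, without their tail assumption. The algorithm is a perceptron that avoids its own past, which lets it draw every update from one small sample.
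\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A unit vector $w\in\R^d$ defines the halfspace $h_w(x)=\sign\ip wx$. We ask how many examples an efficient algorithm needs in order to learn a halfspace in the following noise model \cite{MN06}.

\begin{definition}[Learning with Massart Noise]
Let $\ws$ be an unknown unit vector and let $0\le\eta<1/2$. An example $(x,y)\sim\D$ consists of a point $x\sim\D_x$ and the label $h_{\ws}(x)$, flipped with an unknown probability $\eta(x)\le\eta$. From independent examples, the learner must find a hypothesis $f$ that is \emph{$\eps$-close} to the target: $\pr_x[f(x)\ne h_{\ws}(x)]\le\eps$. Throughout, $\beta=1-2\eta$.
\end{definition}

For Gaussian $\D_x$, every learner needs $\Omega(d/(\beta^2\eps))$ examples. Empirical risk minimization comes within a logarithmic factor of this \cite{MN06}, but it is not known to be efficient. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ20a} gave a polynomial-time learner for the following class of marginals, which contains the isotropic log-concave ones.

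\begin{definition}[Bounded distributions \cite{DKTZ20a}]
An isotropic distribution on $\R^d$ is \emph{$(U,R)$-bounded} if each of its projections onto a two-dimensional subspace has a density that is at most $U$ everywhere and at least $1/U$ on the centered disk of radius $R$. It is \emph{$(U,R,t)$-bounded} if, in addition, each such projection has norm at least $t(\eps)$ with probability at most $\eps$, for all $\eps\in(0,1)$.
\end{definition}

Their main theorem uses $\poly(U/R)\cdot d\,t(\eps/2)^8/(\beta^{10}\eps^4)$ examples. For marginals with sub-exponential tails, this has since been reduced to $\widetilde O(d/(\beta^3\eps))$ \cite{ZL21}. A factor $1/\beta$ and several logarithms still separate that bound from the lower bound. We show that efficient algorithms need pay neither.

\subsection{Our Results}

We assume that $d\ge2$, that $\eta,U,R$ are known, and, without loss of generality, that $R\le1\le U$.

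\begin{theorem}[Sample-Optimal Learning with Massart Noise]\label{thm:main}
Let $\D_x$ be $(U,R)$-bounded and let $\theta,\delta\in(0,1/2]$. There is an algorithm that draws
\[
\poly(U/R)\cdot\frac{d\,\log(1/\delta)}{(1-2\eta)^2\,\theta}
\]
examples, runs in time polynomial in this number, and with probability at least $1-\delta$ returns a unit vector at angle at most $\theta$ from $\ws$.
\end{theorem}

Tail bounds are used only to convert the angle into a classification error.

\begin{corollary}\label{cor:main}
An $\eps$-close halfspace can be found with probability $9/10$, in time polynomial in the sample size, from
\begin{enumerate}
\item $O(d/((1-2\eta)^2\eps))$ examples, if $\D_x$ is isotropic and log-concave;
\item $\poly(U/R)\cdot d\,(1+t(\eps/2)^2)/((1-2\eta)^2\eps)$ examples, if $\D_x$ is $(U,R,t)$-bounded.
\end{enumerate}
\end{corollary}

At constant confidence, Theorem~\ref{thm:main} and the first part of the corollary are optimal in the dimension, the accuracy and the noise rate simultaneously (Section~\ref{sec:lower}). We do not optimize the dependence on $\delta$, $U$, $R$ or $t$, and our running time is a larger polynomial than those of \cite{DKTZ20a,ZL21}. As in \cite{DKTZ20a}, accuracy means closeness to the target. We make no optimality claim for excess risk.

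\subsection{Technical Overview}

This subsection is informal. Consider the task of reducing the angle to $\ws$ from one constant to a smaller one. A perceptron can do so with $O(d/\beta^2)$ updates, if each update uses an example from a band $|\ip wx|\le b$ around the current hyperplane. The band has to be narrow, since otherwise the noise can pull $w$ toward a wrong point. Earlier algorithms discard all examples outside the band. With $b\approx\beta$, this is the source of the extra factor $1/\beta$.

We keep those examples. If the sample size is Poisson, the part of the sample that no band has yet exposed is exactly as good as a fresh sample. The question is then whether the bands overlap so much that some region runs out of examples. Two bands at angle $\phi$ share mass $O(b^2/\phi)$. Scale time to $[0,1]$. If iterates at time distance $s$ are $\Omega(\sqrt s)$ apart, the overlap is governed by $\int_0^1 s^{-1/2}\,ds=O(1)$, and a sample proportional to the number of updates is enough.

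The perceptron need not move this fast, so we make it do so. After time $s$, its correlation with $\ws$ has grown by $\Omega(s)$. If it has moved by much less than $\sqrt s$ in that time, then doubling the displacement increases the correlation again. Hence, whenever the iterate comes too near an old iterate, we can push it away and gain by doing so.

This argument works only at time scales on which progress exceeds random fluctuation. The band must hold enough examples to cover the shorter scales, and for this we take $b\approx\max\{\beta,d^{-1/2}\}$. When $\beta<d^{-1/2}$, such a band is too wide for the plain perceptron. We therefore run an online learner for the matrix $\ws{\ws}^{\top}$ and skip the points that it predicts to be near the true hyperplane. Its regret bound pays for the bias of the wider band. A second matrix learner reweights examples to control heavy tails.

\subsection{Related and Prior Work}

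\paragraph{Prior Work on Sample Complexity}
Awasthi et al.\ \cite{ABHU15,ABHZ16} gave efficient learners for constant noise rates. Yan and Zhang \cite{YZ17} obtained the bound $\widetilde O(d/(\beta^3\eps))$ for the uniform distribution on the sphere. Concurrently with \cite{DKTZ20a}, Zhang, Shen and Awasthi \cite{ZSA20} obtained $\widetilde O(d\beta^{-3}(\beta^{-3}+\eps^{-1}))$ for log-concave marginals. The closest result to ours is that of Zhang and Li \cite{ZL21}, for bounded distributions with sub-exponential tails. Their active learner requests a near-optimal $\widetilde O(d/\beta^2)$ \emph{labels}. It takes them from bands as narrow as $\widetilde\Theta(\beta\eps)$, and so it draws $\widetilde O(d/(\beta^3\eps))$ \emph{examples}. We know of no better published bound for an efficient algorithm. Other work treats arbitrary marginals with error $\eta+\eps$ \cite{DGT19}, or halfspaces with a threshold \cite{DKKTZ22,DIKL26}. We do not address those settings.

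\paragraph{Origins of the Techniques}
Perceptron updates inside a band are the basis of \cite{YZ17,ZSA20,ZL21}. Our recycling scheme is a discrete form of the soft local times of Popov and Teixeira \cite{PT15}, and it resembles the per-example budgets of \cite{FZ21}. The overlap estimate is the energy calculation in Kaufman's proof of Marstrand's projection theorem \cite{Kau68}. Our matrix learners use the square-root regularizer of Allen-Zhu, Liao and Orecchia \cite{ALO15}. Reweighting by squares appears in the certificates of \cite{DKTZ20b}, and reweighting to control variance in a band appears in \cite{ABL17}. What we believe is new is the self-avoidance rule, its use to recycle a sample, and the learned mask that widens the band.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_w=I-ww^\top$ for a unit vector $w$. The noise condition says that $\E[y\mid x]=\beta(x)\sign\ip{\ws}x$ with $\beta(x)\in[\beta,1]$. We fix the constants
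\[
A=\frac R{14U},\qquad h=\frac A{4\cdot10^7U},\qquad c_0=\frac{R^3}{2U},\qquad c=\frac{c_0h^2}{100}.
\]
From here on, $O(\cdot)$ hides factors polynomial in $U/R$. The next two lemmas are proved in Appendix~\ref{app:tech}.

\begin{lemma}[Quadratic forms on a band]\label{lem:band}
Let $\|w\|=1$, $0<b\le R/2$, $\Sigma=\{x:|\ip wx|\le b\}$ and $M\succeq0$.
\begin{enumerate}
\item[(a)] If $\tr(\Pi_wM)\ge10^{-7}$, then $\E[\1_\Sigma\min\{1,(u^2/x^\top Mx)^{2/3}\}]\le10^7Ubu$ for all $u>0$.
\item[(b)] If $Mw=0$ and $\tr M\le96$, then $\E[\1_\Sigma\min\{1,(x^\top Mx)^{-1/2}\}]\ge2Ab$.
\end{enumerate}
\end{lemma}

For positive definite $Z,Y$, let
\[
\Delta(Z,Y)=\tr(Y^{-1/2}Z)+\tr Y^{1/2}-2\tr Z^{1/2}\ \ge0
\]
be the Bregman divergence of the convex function $-2\tr Y^{1/2}$. The \emph{projection} of $Y$ onto a compact convex set of positive definite matrices is the minimizer of $\Delta(\cdot,Y)$ on that set. By the Pythagorean inequality for Bregman divergences, projecting $Y$ does not increase $\Delta(Z,Y)$ for any $Z$ in the set. For $g\in\R$ and $a\in\R^d$, define
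\[
\mathrm{Step}(Y,g,a)=(Y^{-1/2}+g\,aa^\top)^{-2}.
\]

\begin{lemma}[Matrix step]\label{lem:matrix}
Let $Y,Z\succeq I/d$ have trace at most $3$. Then $\Delta(Z,Y)\le5\sqrt d$. If $|g|\sqrt d\,a^\top Ya\le1/2$, then $Y'=\mathrm{Step}(Y,g,a)$ is well defined and
\[
\Delta(Z,Y')-\Delta(Z,Y)\le g\,a^\top(Z-Y)a+2g^2\sqrt d\,(a^\top Ya)^2 .
\]
\end{lemma}

\section{Main Structural Result: A Self-Avoiding Walk Reaches the Target}

Section~\ref{ssec:warm} shows that a path that keeps away from its past can recycle its sample. Section~\ref{ssec:walk} constructs such a path and states the structural lemma, and Section~\ref{ssec:proof} proves it.

\subsection{Warm-up: Recycling a sample along a spread-out path}\label{ssec:warm}

Let $n$ be even. A \emph{pool of depth $n$} consists of independent batches numbered $0,\dots,n-1$, each holding a $\mathrm{Poisson}(1)$ number of examples. It answers adaptively chosen queries $S_0,S_1,\ldots\subseteq\R^d$ as follows. Put
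\[
N_i(x)=|\{j<i:x\in S_j\}|,\qquad F_i=\{x\in S_i:N_i(x)<n\}.
\]
Query $i$ collects, from each batch $k$, the examples $(x,y)$ with $x\in S_i$ and $N_i(x)=k$. If it collects exactly one example in total, it returns that example. Otherwise it returns nothing.

\begin{lemma}[Recycling]\label{lem:pool}
Suppose each query is determined by the earlier answers. Conditioned on those answers, query $i$ returns an example in a given measurable set $\mathcal E$ with probability $q_i\,\pr_\D[(x,y)\in\mathcal E,\ x\in F_i]$, where $q_i=e^{-\pr[x\in F_i]}\ge1/e$.
\end{lemma}

\begin{proof}
The triples $(x,y,k)$ form a Poisson process whose intensity is $\D$ times the counting measure on $\{0,\dots,n-1\}$. Query $i$ exposes it on the region $\{(x,y,k):x\in S_i,\ k=N_i(x)\}$. These regions are disjoint, because $x\in S_i$ implies $N_j(x)>N_i(x)$ for all $j>i$. The restrictions of a Poisson process to a set and to its complement are independent. By induction on $i$, given everything exposed before query $i$, the process on the unexposed region is still Poisson with the original intensity. So the collected examples form a Poisson process with intensity $\D$ restricted to $\{x\in F_i\}$, and the formula follows.
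\end{proof}

\begin{lemma}[Spread-out paths lose little]\label{lem:overlap}
Suppose $S_j\subseteq\{x:|\ip{w_j}x|\le b\}$ for unit vectors $w_0,\dots,w_i$. Let $s>0$, and suppose $\|w_i\pm w_j\|^2\ge s(i-j)$ for both signs and all $j\le i-n/2$. Then
\[
\pr[x\in S_i\setminus F_i]\le 24\,Ub^2\sqrt{i/s}\,/\,n .
\]
\end{lemma}

\begin{proof}
Let $j\le i-n/2$, and let $\phi$ be the angle between $w_i$ and $w_j$. One of $\|w_i\pm w_j\|$ is at least $\sqrt2$, so $\sin\phi=\frac12\|w_i-w_j\|\|w_i+w_j\|\ge\sqrt{s(i-j)/2}$. In the plane spanned by the two vectors, the bands meet in a parallelogram of area $4b^2/\sin\phi$. A point of $S_i\setminus F_i$ lies in $S_j$ for at least $n/2$ indices $j\le i-n/2$. By Markov's inequality,
\[
\pr[x\in S_i\setminus F_i]\le\frac2n\sum_{\ell=1}^{i}\frac{4\sqrt2\,Ub^2}{\sqrt{s\ell}}\le\frac{16\sqrt2\,Ub^2}{n}\sqrt{i/s}.\qedhere
\]
\end{proof}

To spread the path out we use \emph{reflections}. For unit vectors $w,u$, the unit vector $w'=2\ip wuw-u$ lies on the great circle from $u$ through $w$, twice as far along as $w$. Since $2\ip wu=2-\|w-u\|^2$ and $\ip\ws w\le1$,
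\begin{equation}\label{eq:reflect}
\ip\ws{w'-w}\ \ge\ \ip\ws{w-u}-\|w-u\|^2 .
\end{equation}

\subsection{Main structural result: The walk and its guarantee}\label{ssec:walk}

The walk takes a unit vector $w_0$ and a radius $\rho\in(0,2]$. Its parameters are
\[
\sigma=\max\{\beta,d^{-1/2}\},\quad b=c\sigma\rho,\quad \nu=\frac{c^3\beta}d,\quad \gamma=c\nu\beta b,\quad n=2\lceil\sigma/\gamma\rceil,\quad T=\lceil1/\gamma\rceil .
\]
Here $b$ is the half-width of the band, $\nu\rho$ is the step size, and $\gamma\rho^2$ is the progress we expect per round. The factor $\sigma$ cancels in the depth of the pool:
\begin{equation}\label{eq:depth}
n=2\lceil d/(c^5\beta^2\rho)\rceil .
\end{equation}
Let $B=I+(1/\rho-1)w_0w_0^\top$, so that $\|B\|\le2/\rho$ and $\|B^{-1}\|\le2$. For a unit vector $w$, let
\[
\K(w)=\{Y\succeq I/d:\ \tr Y\le3,\ \ \tr(\Pi_wB(Y-I/d)B)\ge10^{-7}\}.
\]
This set is compact and convex. It contains $I/d+B^{-1}vv^\top B^{-1}/4$ for every unit $v\perp w$. The state of the walk is a unit vector $w$ and two positive definite matrices $P,Q$. Given the state, we associate with each point $x$ the quantities
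\[
a=Bx,\quad \tau=\ip wx/\rho,\quad m=a^\top(P-I/d)a,\quad r=\sqrt{1+a^\top(P+Q)a},\quad \omega=r^{-7/4}.
\]

\medskip\noindent\textbf{Algorithm 1: $\textsc{Walk}(w_0,\rho)$.}
Draw a pool of depth $n$. Set $w=w_0$ and $P=Q=I$. In each round $i=0,\dots,T-1$ do the following.
\begin{enumerate}
\item \emph{Reflect.} While there are $0\le j\le i-n/2$ and $u\in\{\pm w_j\}$ with $\|w-u\|^2\le\rho^2\gamma(i-j)/4$, set $w\gets2\ip wuw-u$. Stop the walk if a round calls for more than $2/\sigma$ reflections.
\item \emph{Project.} Set $w_i=w$. Replace $P$ and $Q$ by their projections onto $\K(w)$.
\item \emph{Query} the pool with $S_i=\{x:|\ip wx|\le b,\ m\ge h^2r\}$.
\item \emph{Update.} If an example $(x,y)$ is returned, set simultaneously
\[
w\gets\frac{w+\nu\rho\,y\omega x}{\|w+\nu\rho\,y\omega x\|},\qquad Q\gets\mathrm{Step}\Big(Q,-\frac{\omega^2}{2\sqrt d},a\Big),
\]
and, only if $\beta\le d^{-1/2}$, $\ P\gets\mathrm{Step}(P,\,c\beta y\omega\tau/m,\,a)$.
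\end{enumerate}
Return the list of all values taken by $w$, in order.

\medskip
Appendix~\ref{app:time} shows that the walk runs in polynomial time. Call a unit vector $w$ \emph{close} if $\|w-\ws\|\le\rho/2000$.

\begin{lemma}[The walk reaches the target]\label{lem:walk}
Suppose $\|w_0-\ws\|\le\rho$ and $\ip\ws{w_0}\ge c_0\sigma$. With probability at least $0.99$, the returned list contains a close vector, and every listed $w$ up to and including the first close one satisfies
\begin{equation}\label{eq:monotone}
\|w-\ws\|^2\le\|w_0-\ws\|^2+\rho^2/32 .
\end{equation}
\end{lemma}

\subsection{Proof of the structural lemma}\label{ssec:proof}

Assume the hypotheses of Lemma~\ref{lem:walk}. Define
\[
\xi=B^{-1}\ws/\rho=\ip\ws{w_0}w_0+\Pi_{w_0}\ws/\rho,\qquad Z=\xi\xi^\top+I/d,\qquad z=\ip\xi a=\ip\ws x/\rho .
\]
Then $\|\xi\|^2\le2$, so $\tr Z\le3$. If $w$ is not close and $\ip\ws w\ge0$, then $Z\in\K(w)$, because
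\[
\tr(\Pi_wB\xi\xi^\top B)=\|\Pi_w\ws\|^2/\rho^2\ge\|w-\ws\|^2/(2\rho^2)\ge10^{-7}.
\]
When $P,Q\succeq I/d$ we have $\|a\|^2\le dr^2/2$, and hence
\begin{equation}\label{eq:size}
|z|\le\sqrt d\,r,\qquad \|x\|^2\le2dr^2,\qquad \omega\le\omega^2r^2=r^{-3/2}\le1 .
\end{equation}
Write $\psi=\ip\ws w$. A state is \emph{admissible} if $\psi\ge c_0\sigma/2$, $\|w-w_0\|\le3\rho$, and $P,Q,Z\in\K(w)$. We first show that the mask, the weights and the depletion of the pool together cost only a constant factor in signal.

\begin{lemma}[Signal]\label{lem:signal}
If the state at query $i$ is admissible, then
\[
\E[\1_{F_i}\,r^{-3/2}]\le10^7Ub,\qquad \E[\1_{F_i}\,\omega|z|]\ge hAb/4=10^7Ubh^2 .
\]
\end{lemma}

\begin{proof}
Let $\Sigma=\{x:|\ip wx|\le b\}$ and $G=B(P+Q)B$, so that $r^2=1+x^\top Gx$. We have $r^{-3/2}\le\min\{1,(x^\top Gx)^{-2/3}\}$. So the first bound is Lemma~\ref{lem:band}(a) with $M=G$ and $u=1$.

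Next, $\|B\Pi_w\|\le1+\|\Pi_ww_0\|/\rho\le4$, so $G'=\Pi_wG\Pi_w$ has trace at most $96$. Also $w^\top Gw\le24/\rho^2$. On $\Sigma$ this gives $r^2\le1+2x^\top G'x+48c^2\le4\max\{1,x^\top G'x\}$. By Lemma~\ref{lem:band}(b),
\[
\E[\1_\Sigma/r]\ge Ab .
\]
Let $q$ be either of the quadratic forms $m$ and $z^2$. Both satisfy the trace condition of Lemma~\ref{lem:band}(a), since $P,Z\in\K(w)$. Where $q<h^2r^{3/2}$ we have $1/r\le\min\{1,(h^2/q)^{2/3}\}$. That region therefore contributes at most $10^7Ubh=Ab/4$ to the last expectation. Consequently, the set
\[
\Gamma=\Sigma\cap\{m\ge h^2r^{3/2}\}\cap\{z^2\ge h^2r^{3/2}\}\subseteq S_i
\]
has $\E[\1_\Gamma/r]\ge Ab/2$. On $\Gamma$ we have $\omega|z|\ge h/r$.

Finally, the reflection loop has ended, so Lemma~\ref{lem:overlap} applies with $s=\rho^2\gamma/4$. As $i\le1/\gamma$ and $n\gamma\ge2\sigma$, it gives $\pr[x\in S_i\setminus F_i]\le24cUb\le Ab/4$. Thus $\E[\1_{\Gamma\cap F_i}/r]\ge Ab/4$.
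\end{proof}

We measure progress by the correlation $\psi$, corrected by the divergences of the two matrix learners. Put $H=c\sigma$ and $\lambda=\sqrt d/(c^2\sigma)\ge1$. Note that $\lambda\nu=c\beta/(\sigma\sqrt d)\le\min\{c\beta,c/\sqrt d\}$. Define
\[
D=\begin{cases}(c^2\rho^2/d)\,\Delta(Z,P)&\text{if }\beta\le d^{-1/2},\\0&\text{otherwise,}\end{cases}
\qquad J=6\sqrt d\,\lambda\nu^2\Delta(Z,Q),\qquad V=\frac{\psi e^{-D}}{\rho^2}-J .
\]
In an admissible state, Lemma~\ref{lem:matrix} gives $D\le\rho^2H$ and $J\le30c^4\beta^2\le H$. Therefore
\begin{equation}\label{eq:sandwich}
V\le\psi/\rho^2\ \text{ whenever }\psi\ge0,\qquad V\ge\psi/\rho^2-2H\ \text{ in an admissible state}.
\end{equation}

\begin{lemma}[Drift]\label{lem:drift}
Suppose the state at query $i$ is admissible, and let primes denote values at the end of the round. Then $\psi'\ge0$ and, conditioned on the past, $\E[e^{-\lambda(V'-V)}]\le e^{-\lambda\gamma}$.
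\end{lemma}

\begin{proof}
If nothing is returned, the state does not change. Suppose $(x,y)$ is returned. Put $\tilde w=w+\nu\rho y\omega x$ and $\alpha=\nu\rho^2y\omega z$, so that $\psi'=(\psi+\alpha)/\|\tilde w\|$. By \eqref{eq:size}, $\tilde w\neq0$ and $|\alpha|\le4\nu\sqrt d\le\psi$. Hence $0\le\psi+\alpha\le2$. Also by \eqref{eq:size},
\begin{equation}\label{eq:norm}
\ln\|\tilde w\|\le(\|\tilde w\|^2-1)/2\le\nu\rho^2\big(y\omega\tau+c^3\beta r^{-3/2}\big).
\end{equation}

\emph{The bias of the band.} We claim that for some $\zeta=\zeta(x)\in[-1/4,1/4]$,
\begin{equation}\label{eq:bias}
\ln\|\tilde w\|+D'-D\le\alpha\zeta+2c\nu\beta\rho^2r^{-3/2}.
\end{equation}
If $\beta>d^{-1/2}$, then $|\tau|\le c\beta$ and $D'=D=0$, so \eqref{eq:norm} gives the claim with $\zeta=0$. Otherwise $|\tau|\le c/\sqrt d$. Since $m\ge h^2r$ and $c\le h^2/4$, we have $|\tau|/m\le1/(4\sqrt d\,r)$. Thus $\zeta=\tau z/m$ satisfies $|\zeta|\le1/4$, and $g=c\beta y\omega\tau/m$ satisfies $|g|\le c\beta\omega/(4\sqrt d\,r)$. As $a^\top Pa\le r^2$, Lemma~\ref{lem:matrix} applies. Using $c^2/d=\nu/(c\beta)$ and $a^\top(Z-P)a=z^2-m$, we get
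\[
D'-D\le\frac{\nu\rho^2}{c\beta}\big(g(z^2-m)+2g^2\sqrt d\,r^4\big)\le\alpha\zeta-\nu\rho^2y\omega\tau+\tfrac18c\nu\beta\rho^2r^{-3/2}.
\]
Adding \eqref{eq:norm} cancels the term $y\omega\tau$ and proves \eqref{eq:bias}.

Let $\chi=e^{-D}(1-\psi\zeta)\in[1/2,5/4]$. This depends on $x$ but not on $y$. By \eqref{eq:bias} and $e^{-u}\ge1-u$,
\begin{align}
\psi'e^{-D'}&\ge(\psi+\alpha)e^{-D}\big(1-\alpha\zeta-2c\nu\beta\rho^2r^{-3/2}\big)\notag\\
&\ge\psi e^{-D}+\chi\alpha-\alpha^2/4-4c\nu\beta\rho^2r^{-3/2}.\label{eq:corr}
\end{align}

\emph{The variance.} Apply Lemma~\ref{lem:matrix} to $Q$ with $g=-\omega^2/(2\sqrt d)$. Its hypothesis holds because $\omega^2r^2\le1$. Since $a^\top Za\ge z^2$, it gives
\[
2\sqrt d\,\big(\Delta(Z,Q')-\Delta(Z,Q)\big)\le-\omega^2z^2+\omega^2r^2+\omega^4r^4\le-\omega^2z^2+2r^{-3/2}.
\]
So $J'-J\le3\lambda\nu^2(-\omega^2z^2+2r^{-3/2})$. Together with \eqref{eq:corr}, $\rho\le2$ and $\lambda\nu\le c\beta$, this yields
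\[
V'-V\ge\nu\chi y\omega z+(3\lambda-1)\nu^2\omega^2z^2-10c\nu\beta r^{-3/2}.
\]

\emph{The exponential moment.} Put $W=\lambda\nu\chi\omega z$ and $v=10c\lambda\nu\beta r^{-3/2}$. Then $|W|\le5c/4\le1/2$, $v\le1$, and $\lambda(V'-V)\ge yW+W^2-v$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$,
\[
e^{-\lambda(V'-V)}\le(1-yW)(1+2v)\le1-yW+3v .
\]
The noise condition gives $\E[yW\mid x]\ge\lambda\nu\beta\omega|z|/2$. By Lemmas~\ref{lem:pool} and~\ref{lem:signal},
\[
\E[e^{-\lambda(V'-V)}]\le1-q_i\,\lambda\nu\beta\cdot10^7Ub\,(h^2/2-30c)\le1-c\lambda\nu\beta b=1-\lambda\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $V_i$ be the value of $V$ at query $i$, and $V_i'$ its value at the end of round $i$. We define a process $M_i$, starting from $M_0=0$. Let $\mathcal G_i$ be the event that $M_k\ge M_j-H$ for all $j\le k\le i$. Call round $i$ \emph{live} if all earlier rounds are live, $\mathcal G_i$ holds, and the walk reaches query $i$ without having listed a close vector. This is decided before the query is answered. Set
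\[
M_{i+1}=\begin{cases}M_i+V_i'-V_i-\gamma&\text{if round $i$ is live,}\\ M_i&\text{otherwise.}\end{cases}
\]

\emph{Step 1: invariants.} We show by induction that in each live round $i$ the state at the query is admissible, and that $V_i\ge V_{i-1}'$ if $i\ge1$. For $i=0$ this follows from the hypotheses. Let $1\le i\le T$ and suppose rounds $0,\dots,i-1$ are live. By the induction hypothesis,
\begin{equation}\label{eq:telescope}
V_{i-1}'-V_j\ge M_i-M_j+\gamma(i-j)\qquad\text{for all }j<i .
\end{equation}
Suppose also that $\mathcal G_i$ holds. By \eqref{eq:sandwich}, the vector $w$ at the end of round $i-1$ satisfies
\begin{equation}\label{eq:progress}
\ip\ws{w-w_j}\ge\rho^2\big(\gamma(i-j)-3H\big)\qquad\text{for all }j<i .
\end{equation}
Consider a reflection in round $i$, with $u=\pm w_j$, applied to a vector that satisfies \eqref{eq:progress}. We have $\ip\ws u\le\ip\ws{w_j}$, because the right side is positive. Also $\gamma(i-j)\ge\gamma n/2\ge\sigma$. By \eqref{eq:reflect}, the reflection increases $\psi$ by at least
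\[
\rho^2\big(\tfrac34\gamma(i-j)-3H\big)\ge\rho^2\sigma/2 .
\]
So \eqref{eq:progress} holds throughout the reflection loop. With $j=0$, it gives $\psi\ge c_0\sigma-12H\ge c_0\sigma/2$. It also gives \eqref{eq:monotone}, since $6H\le1/32$. In particular $\|w-w_0\|\le3\rho$ and $1-\psi\le\rho^2$. Hence there are at most $2/\sigma$ reflections, and the walk does not stop early in round $i$. If round $i$ is live, then $w_i$ is not close, so $Z\in\K(w_i)$. The projections then do not increase $D$ or $J$, and the resulting state is admissible. This completes the induction.

\emph{Step 2: $\mathcal G_T$ is likely.} By Step 1 and Lemma~\ref{lem:drift}, $e^{-\lambda M_i}$ is a supermartingale. By \eqref{eq:telescope} with $j=0$ and \eqref{eq:sandwich}, we always have $M_i\le(1-\ip\ws{w_0})/\rho^2+2H\le1$. For each integer $0\le\ell\le2/H$, let $i_\ell$ be the first time at which $M_i\ge\ell H/2$. Suppose $M_k<M_j-H$ for some $j<k$, and take $\ell=\lfloor(2/H)\max_{i\le j}M_i\rfloor$. Then $i_\ell\le j$ and $M_k<M_{i_\ell}-H/2$. For a fixed $\ell$, the maximal inequality for nonnegative supermartingales bounds the probability of such a drop after time $i_\ell$ by $e^{-\lambda H/2}$. Since $\lambda H=\sqrt d/c\ge1/H$,
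\[
\pr[\mathcal G_T\text{ fails}]\le(3\sqrt d/c)\,e^{-\sqrt d/(2c)}\le0.01 .
\]

\emph{Step 3: conclusion.} Assume $\mathcal G_T$. If all rounds were live, \eqref{eq:progress} with $i=T$ and $j=0$ would give $\psi\ge1-\rho^2/2+\rho^2(1-3H)>1$. So there is a first round that is not live. By Step 1, the walk reaches the query of that round, and every vector listed until then satisfies \eqref{eq:monotone}. Since the round is not live, one of these vectors is close.
\end{proof}

\section{Main Algorithmic Result: Proof of Theorem~\ref{thm:main}}\label{sec:alg}

Lemma~\ref{lem:walk} does not tell us which listed vector is close. Choosing by empirical error could lose a factor $1/\beta$ in the angle, so we use two other rules. The first is applied once, at constant accuracy. It is proved in Appendix~\ref{app:select}.

\begin{lemma}[Selection]\label{lem:select}
Let $L$ be a list of unit vectors, one of which is within distance $10^{-3}$ of $\ws$. With $O(d/\beta^2)$ fresh examples and $\poly(|L|,d,1/\beta,U/R)$ time, one can find a member of $L$ within distance $1/100$ of $\ws$, with probability at least $0.98$.
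\end{lemma}

The second rule uses only the direction in which the walk first leaves a ball.

\begin{lemma}[Refinement]\label{lem:refine}
Let $w_0$ be a unit vector with $\|w_0-\ws\|\le\rho\le1/100$. From $k$ independent runs of $\textsc{Walk}(w_0,\rho)$ one can compute a unit vector $\bar w$ such that $\|\bar w-\ws\|^2\le(1-1/2000)\rho^2$ with probability at least $1-e^{-k/3200}$.
\end{lemma}

\begin{proof}
In each run, let $v$ be the first listed vector with $\|v-w_0\|\ge\rho/4$, and put $u=(v-w_0)/\|v-w_0\|$. Put $u=0$ if there is no such vector. Let $\bar u$ be the average of $u$ over the runs, $\tilde w=w_0+\rho\bar u/40$, and $\bar w=\tilde w/\|\tilde w\|$.

We show that $\|\tilde w-\ws\|^2\le(1-1/1600)\rho^2$. If $\|w_0-\ws\|<\rho/2$, this follows from the triangle inequality. Otherwise, consider a run in which the conclusion of Lemma~\ref{lem:walk} holds. Then $v$ exists and comes no later than the first close vector. By \eqref{eq:monotone},
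\[
2\ip{v-w_0}{\ws-w_0}\ge\|v-w_0\|^2-\rho^2/32\ge\|v-w_0\|^2/2,
\]
so $\ip u{\ws-w_0}\ge\rho/16$. In every run this inner product lies in $[-\rho,\rho]$, so its mean is at least $(0.99/16-0.01)\rho\ge\rho/20$. By Hoeffding's inequality, $\ip{\bar u}{\ws-w_0}\ge\rho/40$ except with probability $e^{-k/3200}$. Expanding the square gives the bound.

Finally, if $\|\tilde w-\ws\|=s\le1/100$, the angle $\phi$ between these vectors is acute and $\sin\phi\le s$. So $\|\bar w-\ws\|^2\le\tan^2\phi\le s^2/(1-10^{-4})\le(1-1/2000)\rho^2$.
\end{proof}

\medskip\noindent\textbf{Algorithm 2: Learning to angle $\theta$.}
Let $\rho_j=(1-1/2000)^{j/2}/100$, and let $K\ge0$ be the least integer with $\rho_K\le\theta/6$.
\begin{enumerate}
\item Repeat the following $200$ times. If $\beta\le d^{-1/2}$, let $w_0$ be a uniformly random unit vector. Otherwise let $w_0$ be the normalized mean of $yx$ over $O(d/\beta^2)$ examples. Run $\textsc{Walk}(w_0,2)$.
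\item Apply Lemma~\ref{lem:select} to the union of the lists, and call the result $w$.
\item For $j=0,\dots,K-1$, replace $w$ by the output of Lemma~\ref{lem:refine} with $w_0=w$, $\rho=\rho_j$ and $k=3200(K-j+5)$. Return $w$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that each $w_0$ in Step 1 has $\ip\ws{w_0}\ge c_0\sigma$ with probability at least $1/24$. For a random unit vector, $\ip\ws{w_0}$ is symmetric, with second moment $1/d$ and fourth moment at most $3/d^2$. By the Paley--Zygmund inequality it is at least $1/\sqrt{2d}$ with probability at least $1/24$. In the other case, let $g=\E[yx]$. Isotropy gives $\|g\|\le1$, and the lower bound on the density gives $\ip g\ws\ge\beta\,\E|\ip\ws x|\ge4\beta R^3/(3U)$. The mean of $N$ examples has mean squared error at most $d/N$. For a suitable $N=O(d/\beta^2)$, its error is at most $\beta R^3/(3U)$ with probability at least $1/2$, and then $\ip\ws{w_0}\ge c_0\beta$.

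By Lemma~\ref{lem:walk}, each repetition lists a vector within $10^{-3}$ of $\ws$ with probability at least $1/25$. So the three steps fail with total probability at most $e^{-8}+0.02+\sum_{\ell\ge6}e^{-\ell}<0.03$. If none fails, then $\|w-\ws\|\le\theta/6$.

By \eqref{eq:depth}, and since the $\rho_j$ decrease geometrically, the expected number of examples is
\[
O\Big(\frac d{\beta^2}\Big)\Big(1+\sum_{j<K}\frac{K-j+5}{\rho_j}\Big)=O\Big(\frac d{\beta^2\theta}\Big).
\]
We stop with an arbitrary output if the number exceeds $100$ times its expectation. The success probability is still above $0.9$.

Now run Algorithm 2 independently $O(\log(1/\delta))$ times. With probability at least $1-\delta$, more than half of the outputs are within $\theta/6$ of $\ws$. Return an output that is within $\theta/3$ of more than half of the outputs. On this event such an output exists, and each such output is within distance $\theta/2$, hence angle $\theta$, of $\ws$.
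\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Two halfspaces at angle $\theta$ disagree on a double wedge of opening $\theta$ in the plane of their normals. Isotropic log-concave distributions are $(U,R)$-bounded for absolute constants $U,R$ \cite[Appendix A.4]{DKTZ20a}. Their two-dimensional marginals have density at most $Ce^{-\|x\|/C}$ for an absolute constant $C$ \cite{KLT09}. So the wedge has mass $O(\theta)$, and we take $\theta=\Theta(\eps)$. For a $(U,R,t)$-bounded distribution, the wedge has mass at most $U\theta\,t(\eps/2)^2+\eps/2$, and we take $\theta=\eps/(2U(1+t(\eps/2)^2))$.
\end{proof}

\section{The Matching Lower Bound}\label{sec:lower}

The lower bound is standard, and we include it to confirm optimality. Without noise, $\Omega(d/\eps)$ examples are necessary under the uniform distribution on the sphere \cite{Lon95}, and hence under the Gaussian. This covers $\eta<1/4$.

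\begin{fact}
Let $\D_x=N(0,I)$, $1/4\le\eta<1/2$ and $\eps\le1/400$. A learner that returns an $\eps$-close hypothesis with probability $2/3$ needs at least $(d-1)/(600\beta^2\eps)$ examples.
\end{fact}

\begin{proof}
Let $\theta=\pi\eps$. The centered ball of radius $100\theta\le1$ in $\R^{d-1}$ contains $20^{d-1}$ points at mutual distance at least $5\theta$. Use the corresponding vectors $(1,v)$ as normals, with $\eta(x)\equiv\eta$. The angle between $(1,v)$ and $(1,v')$ lies between $\|v-v'\|/2$ and $\|v-v'\|$. So any two targets disagree with probability between $2.5\eps$ and $200\eps$, and an $\eps$-close hypothesis identifies the target. The Kullback--Leibler divergence between two of the example distributions is at most $200\eps\,\beta\ln\frac{1+\beta}{1-\beta}\le600\eps\beta^2$. With $N$ examples, Fano's inequality requires $600\eps\beta^2N\ge\frac23(d-1)\ln20-\ln2\ge d-1$.
\end{proof}

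\begin{thebibliography}{DKKTZ22}\small
\bibitem[ABHU15]{ABHU15} P. Awasthi, M.-F. Balcan, N. Haghtalab, R. Urner. Efficient learning of linear separators under bounded noise. COLT 2015.
\bibitem[ABHZ16]{ABHZ16} P. Awasthi, M.-F. Balcan, N. Haghtalab, H. Zhang. Learning and 1-bit compressed sensing under asymmetric noise. COLT 2016.
\bibitem[ABL17]{ABL17} P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. J. ACM, 2017.
\bibitem[ALO15]{ALO15} Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC 2015.
\bibitem[DGT19]{DGT19} I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.
\bibitem[DIKL26]{DIKL26} I. Diakonikolas, G. Iakovidis, D. Kane, S. Liu. Testable learning of general halfspaces under Massart noise. arXiv:2602.22300.
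\bibitem[DKKTZ22]{DKKTZ22} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC 2022.
\bibitem[DKTZ20a]{DKTZ20a} I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. COLT 2020. arXiv:2002.05632.
\bibitem[DKTZ20b]{DKTZ20b} I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Tsybakov noise. Preprint, 2020.
\bibitem[FZ21]{FZ21} V. Feldman, T. Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS 2021.
\bibitem[Kau68]{Kau68} R. Kaufman. On Hausdorff dimension of projections. Mathematika, 1968.
\bibitem[KLT09]{KLT09} A. Klivans, P. Long, A. Tang. Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. RANDOM 2009.
\bibitem[Lon95]{Lon95} P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. IEEE Trans. Neural Networks, 1995.
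\bibitem[MN06]{MN06} P. Massart, \'E. N\'ed\'elec. Risk bounds for statistical learning. Ann. Statist., 2006.
\bibitem[PT15]{PT15} S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. J. Eur. Math. Soc., 2015. arXiv:1212.1605.
\bibitem[VW96]{VW96} A. van der Vaart, J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[YZ17]{YZ17} S. Yan, C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. NeurIPS 2017. arXiv:1702.05581.
\bibitem[ZL21]{ZL21} C. Zhang, Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. COLT 2021. arXiv:2102.05312.
\bibitem[ZSA20]{ZSA20} C. Zhang, J. Shen, P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. NeurIPS 2020. arXiv:2002.04840.
\end{thebibliography}

\appendix
\section{Omitted Technical Lemmas}\label{app:tech}

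\subsection{Proof of Lemma~\ref{lem:band}}

Let $g\sim N(0,M)$ be independent of $x$.

(a) Let $s=\tr(\Pi_wM)=\E\|\Pi_wg\|^2$. Since $\E\|\Pi_wg\|^4\le3s^2$, the Paley--Zygmund inequality gives $\|\Pi_wg\|^2\ge s/2$ with probability at least $1/12$. Fix $v>0$. For each $x$ with $x^\top Mx\le v^2$, we have $|\ip gx|>5v$ with probability at most $1/25$. So for such $x$, the events $\|\Pi_wg\|^2\ge s/2$ and $|\ip gx|\le5v$ hold together with probability at least $1/24$.

On the other hand, for fixed $g$ the conditions $x\in\Sigma$ and $|\ip gx|\le5v$ define a parallelogram of area $20bv/\|\Pi_wg\|$ in the plane spanned by $w$ and $g$. By Fubini's theorem,
\[
\pr[x\in\Sigma,\ x^\top Mx\le v^2]\le24\cdot20\sqrt2\,Ubv/\sqrt s\le700\,Ubv/\sqrt s .
\]
The integrand in (a) exceeds $p\in(0,1)$ only if $x\in\Sigma$ and $x^\top Mx\le(up^{-3/4})^2$. Integrating over $p$ bounds its expectation by $2800\,Ubu/\sqrt s\le10^7Ubu$.

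(b) Here $g\perp w$, and $\|g\|\le14$ with probability at least $1/2$ by Markov's inequality. For such $g$, write $g=\|g\|v$ with $v\perp w$ a unit vector. The rectangle $|\ip wx|\le b$, $|\ip vx|\le R/14$ lies in the disk of radius $R$, so it has mass at least $4Ab$. On it $|\ip gx|\le1$. Thus $\pr[x\in\Sigma,\ |\ip gx|\le1]\ge2Ab$. For fixed $x$ we have $\pr_g[|\ip gx|\le1]\le\min\{1,(x^\top Mx)^{-1/2}\}$, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:matrix}}

We have $Y^{-1/2}\preceq\sqrt d\,I$ and $\tr Y^{1/2}\le\sqrt{3d}$, so $\Delta(Z,Y)\le(3+\sqrt3)\sqrt d$. Let $u=g\,a^\top Y^{1/2}a$. Since $Y^{1/2}\preceq\sqrt d\,Y$, we have $|u|\le|g|\sqrt d\,a^\top Ya\le1/2$. So $Y^{-1/2}+gaa^\top$ is positive definite, and the Sherman--Morrison formula gives
\[
\Delta(Z,Y')-\Delta(Z,Y)=g\,a^\top Za-\frac{g\,a^\top Ya}{1+u}=g\,a^\top(Z-Y)a+\frac{gu\,a^\top Ya}{1+u}.
\]
The last term is at most $2g^2\sqrt d\,(a^\top Ya)^2$. \qed

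\section{Omitted Proofs from Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}

Let $s=10^{-3}$. Each candidate $u\in L$ keeps a point $p_u$ in the ball of radius $s$ around $u$, starting from $p_u=u$. We show that, of any two distant candidates, at least one can move its point toward $\ws$. A candidate whose ball contains $\ws$ can do so only a bounded number of times.

\paragraph{The region of disagreement.}
Let $p,p'$ be the points of two candidates at distance more than $8s$. Put $h_0=Rs/4$ and
\[
C=\{x:\ h_0\le\ip px\le2,\ \ h_0\le-\ip{p'}x\le2\}.
\]
The normalizations of $p$ and $p'$ are at distance at least $4s$, so their angle $\phi$ has $\sin(\phi/2)\ge2s$. In a plane containing $p$ and $p'$, the wedge $\ip px>0>\ip{p'}x$ has opening $\phi$. The point of norm $R/2$ on its bisector is at distance at least $Rs$ from both boundary lines. The disk of radius $Rs/2$ around that point satisfies the constraints of $C$ and lies in the centered disk of radius $R$. Hence $\pr[x\in C]\ge\mu:=\pi R^2s^2/(4U)$.

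The upper bound on the density, together with Chebyshev's inequality in a direction orthogonal to $\ws$, gives $\pr[|\ip\ws x|\le h_1]\le4Uh_1\ell+\ell^{-2}$ for all $h_1,\ell>0$. For $\ell=2/\sqrt\mu$ and $h_1=\mu/(16U\ell)$, the right side is $\mu/2$. With $\kappa=h_1\mu/8$, the noise condition now gives
\begin{equation}\label{eq:duel}
\E\big[\1_C\,y\ip\ws x/|\ip px|\big]\ge2\kappa\beta,
\end{equation}
and the same holds with $p'$ in the denominator.

\paragraph{Passing to the sample.}
We use the following bound \cite[Theorems 2.6.4 and 2.14.1]{VW96}. Let $\widehat\E$ be the mean over $N$ independent examples. If $\mathcal C$ is a class of sets of VC dimension $k\ge1$ and $\E f^2\le1$, then $\E\sup_{C'\in\mathcal C}|(\widehat\E-\E)[f\1_{C'}]|=O(\sqrt{k/N})$. Take $f=y\ip\ws x$, and let $\mathcal C$ consist of the intersections of four affine halfspaces, so that $k=O(d)$. For a suitable $N=O(d/\beta^2)$, Markov's inequality shows that with probability at least $0.98$ the supremum is at most $h_0\kappa\beta$ and $\widehat\E\|x\|\le100\sqrt d$. Assume this event, and define
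\[
g=\widehat\E\big[\1_C\,yx/|\ip px|\big],\qquad g'=\widehat\E\big[\1_C\,yx/|\ip{p'}x|\big].
\]
We have $\1_C(x)/|\ip px|=\int_{h_0}^\infty\1\{x\in C,\ |\ip px|\le v\}\,v^{-2}\,dv$, and each set in the integral belongs to $\mathcal C$. The same is true for $p'$. By \eqref{eq:duel}, simultaneously for all such pairs $p,p'$,
\[
\ip g\ws,\ \ip{g'}\ws\ \ge\kappa\beta,\qquad \|g\|,\|g'\|\le\Lambda:=100\sqrt d/h_0 .
\]

\paragraph{The tournament.}
Observe that $\ip gp=\widehat\E[\1_Cy]=-\ip{g'}{p'}$, so one of these two inner products is at most $0$. While two remaining candidates are more than $8s$ apart, name them so that $\ip gp\le0$. Replace $p$ by the Euclidean projection of $p+\kappa\beta g/\Lambda^2$ onto its ball. Discard a candidate once it has been updated more than $\Lambda^2/(\kappa\beta)^2$ times. This process ends after $O(|L|d/\beta^2)$ updates.

In each update $\ip g{\ws-p}\ge\kappa\beta$. If the ball contains $\ws$, the update therefore decreases $\|p-\ws\|^2$ by at least $(\kappa\beta)^2/\Lambda^2$. Such a candidate is never discarded. At the end, every survivor is within $8s$ of it, and so within $9s<1/100$ of $\ws$. \qed

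\subsection{Running Time of the Walk}\label{app:time}

We count operations on real numbers. The walk has $T=O(d^{3/2}/(\beta^2\rho))$ rounds, each with at most $2\sqrt d$ reflections. A query is answered by scanning the pool and keeping the counter $N_i(x)$ for each example. The remaining work is standard linear algebra and the two projections.

The set $\K(w)$ contains a ball of radius $1/\poly(d/\rho)$, and $\Delta(\cdot,Y)$ is strongly convex on it. So the ellipsoid method finds, in polynomial time, a point of $\K(w)$ within any inverse polynomial distance of the exact projection. The function $\Delta(Z,\cdot)$ is $\poly(d)$-Lipschitz on $\K(w)$. We can therefore ensure that these errors decrease $V$ by at most $H$ over all rounds together. This subtracts $H$ from the right side of \eqref{eq:telescope} and replaces $3H$ by $4H$ in \eqref{eq:progress}. Our choice of $c$ leaves room for this in every later inequality.

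\end{document}
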